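# When is a tie neutral? Exact priors for treatment-versus-control testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spitzner (2011) suggests that, when a treatment is compared with a control, a tie between the sample proportions may serve as "neutral data," which favor neither group. This article finds every prior, fixed across sample sizes, under which all ties at interior values of the mean have posterior odds exactly one. The setting is an arbitrary one-parameter natural exponential family. No proper prior has the property, even if only two allocation ratios are considered. Among improper priors there is none if the family is not regular, there are infinitely many in the Gaussian and Poisson-exponential families, and there is exactly one, up to a constant factor, in every other regular family. That prior is non-local. The sharp error of smooth local priors is also derived. Their best order is $n^{-3/2}$ outside the two exceptional families, and prior dependence reduces the standardized worst-case coefficient of Kerman's "neutral" priors by a factor of 32, but no more.

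**Keywords:** Bayesian hypothesis testing; neutral data; non-local priors; natural exponential families; comparison of two proportions; affine curvature.

## 1 Introduction

Independent samples of sizes $n_1$ and $n_2$ are drawn from populations with means $\theta_1$ and $\theta_2$, in order to test $H_0:\theta_1\le\theta_2$ against $H_1:\theta_1>\theta_2$. The neutral-data comparison of Spitzner (2011) measures the evidence in the data, $\boldsymbol Y$, by

$$NDC_0=\frac{P[H_0|\boldsymbol Y]/P[H_1|\boldsymbol Y]}{P[H_0|\tilde{\boldsymbol Y}]/P[H_1|\tilde{\boldsymbol Y}]},\tag{1}$$

where $\tilde{\boldsymbol Y}$ is an imaginary data set that favors neither hypothesis. On one of its interpretations, (1) approximates the Bayes factor of an "authentic" prior, under which the Bayes factor at $\tilde{\boldsymbol Y}$ is one. For two binomial samples, Section 6 of that article suggests taking $\tilde{\boldsymbol Y}$ to be a *tie*, with both sample proportions set to the pooled proportion. It notes two difficulties: such neutral data depend on the observed data, and they may consist of fractional counts.

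Familiar priors do not regard ties as neutral. Under independent uniform priors, the tie $1/10$ *versus* $10/100$ gives $H_0$ posterior probability $0.334$, while $9/10$ *versus* $90/100$ gives it $0.666$. The denominator of (1) thus changes fourfold within a single design. This raises the question: "Under which priors is every tie neutral?"

For two proportions, with ties strictly between zero and one, it is shown below that the only answer, up to constant weights on the hypotheses, is

$$\pi(\theta_1,\theta_2)\ \propto\ \frac{|\theta_1-\theta_2|}{\theta_1(1-\theta_1)\,\theta_2(1-\theta_2)}.\tag{2}$$

Uniqueness holds among all $\sigma$-finite measures, with no assumption of smoothness, symmetry, or independence. The judgment that ties carry no evidence therefore specifies the whole prior. The same is true in every regular natural exponential family on the line, with exactly two exceptions.

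### 1.1 Related literature

The closest earlier work is Kerman's (2011a) proposal of Beta$(1/3,1/3)$ and Gamma$(1/3,0)$ as "neutral" priors for one binomial or Poisson sample, because they place the posterior median near the maximum likelihood estimate. Kerman (2011b) indicates an error of order $n^{-3/2}$ in the beta case, and the gamma case is covered by Choi's (1994) expansion of the median. These priors are flat in the "normal likelihood" parameterization of Sprott (1973). The present results concern exact neutrality and allow arbitrary joint priors. They also identify the families in which Kerman's construction is exact.

That (2) *is* a solution follows quickly from a known fact: a flat prior on the natural parameter makes the posterior expectation of the mean equal to the sample mean (*cf.* Diaconis and Ylvisaker, 1979; Hartigan, 1998). The contribution here is the converse, together with the classification of the exceptions.

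Several other lines of work are related. Spitzner (2019) develops prior calibration further, Howard (1998) argues for dependent priors in comparing proportions, and Abughalous and Miescke (1989) study selection of the largest proportion under unequal sample sizes. Letac, Mattner, and Piccioni (2018) characterize the Gaussian family through medians of sampling distributions. The two exceptional families found below appear, along with the gamma family, in a different characterization by Bartlett et al. (2013), which concerns sequential prediction.

The proofs use the geometry of chords of a convex curve. In that language, (2) is the invariant area form of the "symplectic billiard" of Albers and Tabachnikov (2018). Lemma 4, below, is in the spirit of the characterization of conics by chords that cut off constant area (*cf.* Glutsyuk, 2019; Arnold and Tabachnikov, 2020), although it is proved directly.

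### 1.2 Objectives and outline

Section 2 defines neutrality of ties and treats proper priors. Section 3 states the main classification and applies it to fractional counts, independent priors, and comparisons of several groups. Section 4 determines how nearly neutral a smooth local prior can be. Section 5 concludes, and all proofs are in the appendix.

## 2 Motivation

### 2.1 The model and its ties

Observations in group $i$ have density $\exp\{\eta_i z-\psi(\eta_i)\}$ with respect to a $\sigma$-finite measure on the line that is not concentrated at a point. The natural parameter space $\Theta=\{\eta:\psi(\eta)<\infty\}$ is assumed to have nonempty interior. There $\psi$ is analytic, the mean is $\theta=\psi'(\eta)$, and the variance is $V=\psi''(\eta)>0$. Write $M$ for the open interval of these means. The family is *regular* if $\Theta$ is open, in which case $\psi\to\infty$ at any finite endpoint of $\Theta$. (See Brown, 1986, for these facts.)

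The hypotheses are $H_0:\eta_1\le\eta_2$ and $H_1:\eta_1>\eta_2$. Sample means $y_1,y_2$ yield the likelihood

$$L=\exp\Big[\sum_{i=1}^2 n_i\{y_i\eta_i-\psi(\eta_i)\}\Big],\tag{3}$$

which is defined whether or not those means can actually be observed. A *tie* at *level* $x\in M$ has $y_1=y_2=x$. Its *size* is $n=n_1+n_2$, and its *allocation* is $w=n_1/n$, a rational number in $(0,1)$. A *prior* is any nonzero $\sigma$-finite Borel measure $\Pi$ on $\Theta^2$ that does not depend on the data or the sample sizes.

**Definition 1.** *A tie is* neutral *under $\Pi$ if $\int_{H_0}L\,d\Pi=\int_{H_1}L\,d\Pi<\infty$. The prior is* neutral at $w$ *if every tie with allocation $w$ is neutral. It is* tie-neutral *if it is neutral at every allocation.*

The definition sets $P[H_0|\tilde{\boldsymbol Y}]=1/2$. Any other constant $\tilde\rho_0\in(0,1)$ is reduced to this case by multiplying the prior on $H_1$ by $\tilde\rho_0/(1-\tilde\rho_0)$, which does not change (1).

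The restriction to levels in $M$ is needed. If the binomial ties $0/n_1$ *versus* $0/n_2$ were all neutral, the restrictions of $(1-\theta_1)(1-\theta_2)\Pi$ to $H_0$ and $H_1$ would have the same moments. They would then be equal, although they live on disjoint sets.

### 2.2 Ties and the authentic prior

When $n_1=n_2$, any exchangeable proper prior with no mass on the diagonal makes ties neutral. The first result shows that any one allocation can be accommodated just as freely, but that two cannot.

**Theorem 1.**

*(i) Suppose the family is regular, and fix an allocation $w$. For every probability measure $\Pi_0$ on $\{\eta_1<\eta_2\}$, there is exactly one probability measure $\Pi_1$ on $H_1$ such that $(\Pi_0+\Pi_1)/2$ is neutral at $w$.*

*(ii) In any family, no proper prior is neutral at two distinct allocations.*

Hence, if ties are to be exactly neutral in both a 1:1 design and a 2:1 design, the authentic prior must either be improper or change with the design.

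## 3 Tie-neutral priors

### 3.1 The classification

The generalization of (2) to a regular family is

$$\Pi^*(d\eta_1,d\eta_2)=|\theta_1-\theta_2|\,d\eta_1\,d\eta_2.\tag{4}$$

Call a family *exceptional* if, after an affine transformation of the observations, it is one of the following:

- the Gaussian family, with $\psi(\eta)=\eta^2/2$;
- the Poisson-exponential family, with $\psi(\eta)=-1/\eta$ for $\eta<0$.

In the second, an observation is the sum of a Poisson$(\lambda)$ number of exponential variables with mean $\lambda=-1/\eta$. It is the Tweedie family with $V=2\theta^{3/2}$.

In any family, define the parameter $\phi$ by $d\phi=V^{1/3}d\eta$, and set

$$m=(\phi_1+\phi_2)/2\quad\text{and}\quad\delta=\phi_2-\phi_1.$$

In the two exceptional families, $\phi$ is an affine function of $\theta$ and of $\log\theta$, respectively.

**Theorem 2.** *Consider the model (3).*

*(i) If the family is not regular, there is no tie-neutral prior.*

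*(ii) If the family is regular, then $\Pi^*$ is tie-neutral. If it is also not exceptional, every tie-neutral prior is a constant multiple of $\Pi^*$.*

*(iii) If the family is exceptional, a prior is tie-neutral if and only if its posterior is proper at every tie and*

$$\Pi=dm\;G(d\delta),\tag{5}$$

*where $G$ is symmetric about zero and has no atom there. The posterior is proper at every tie if $G$ is finite or is Lebesgue measure.*

Statement (*i*) covers the inverse Gaussian family. Statement (*ii*) covers the binomial, Poisson, negative binomial, and gamma families, with shape parameters known. For Poisson rates, the unique prior has density $|\theta_1-\theta_2|/(\theta_1\theta_2)$.

Notice that $\Pi^*$ has zero density on the boundary between the hypotheses, and so is "non-local" in the sense of Johnson and Rossell (2010). Such priors are usually adopted to speed the accumulation of evidence. Here non-locality, and the linear rate at which the density vanishes, are forced by neutrality. The resulting assessment has a simple form.

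**Corollary 1.** *Suppose the family is regular, the prior is $\Pi^*$, and $y_1,y_2\in M$. Write $E_\circ$ for posterior expectation under the flat prior $d\eta_1d\eta_2$. Whichever tie is used as $\tilde{\boldsymbol Y}$,*

$$NDC_0=\frac{P[H_0|\boldsymbol Y]}{P[H_1|\boldsymbol Y]}=\frac{E_\circ(\theta_2-\theta_1)^+}{E_\circ(\theta_1-\theta_2)^+}.\tag{6}$$

*This exceeds one if and only if $y_1<y_2$, for all sample sizes.*

Under $\Pi^*$, therefore, the dependence of the neutral data on the pooled mean has no effect. A limitation is that, as with Haldane's prior, the binomial posterior is improper if either sample proportion is zero or one.

### 3.2 Observable ties

It might be suspected that uniqueness results from demanding neutrality of fractional counts. It does not. Call a tie *observable* if its level lies in the support of both sample means.

**Theorem 3.** *Fix a nonempty open interval $I\subset M$ and a positive integer $n_0$. Suppose that every observable tie with allocation $w$, level in $I$, and size at least $n_0$ is neutral under $\Pi$. Then every tie with allocation $w$ at which the posterior is proper is neutral.*

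*If the supposition holds at every allocation, then the family is regular, and $\Pi$ is a multiple of $\Pi^*$ or, in an exceptional family, has the form (5).*

Thus (2) is already implied by the neutrality of whole-number ties, in large samples, with proportions between $0.49$ and $0.51$. Fractional ties add no further assumption.

There is also a consequence for the interpretation of (1). With the pooled tie as neutral data, $NDC_0=1$ whenever the observed data are tied at a level in $M$. By Theorems 1 and 3, whatever prior is used to compute it, $NDC_0$ cannot equal the Bayes factor of one proper prior for all data and sample sizes at two allocations.

### 3.3 Independence and multiple groups

The next result settles when Kerman's one-sample notion of neutrality can hold exactly. Write $\hat\eta$ for the solution of $\psi'(\hat\eta)=x$.

**Corollary 2.**

*(i) A product prior is tie-neutral if and only if the family is exceptional and both factors are multiples of $d\phi$.*

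*(ii) For a single sample, a prior on $\Theta$ yields a proper posterior with probability $1/2$ on $\{\eta\le\hat\eta\}$, for every sample size and every sample mean $x\in M$, if and only if the family is exceptional and the prior is a multiple of $d\phi$.*

With a third group, prior dependence no longer helps.

**Corollary 3.** *Consider $k\ge3$ groups and a prior on $\Theta^k$. The following are equivalent.*

*(a) For all sample sizes and all sample means in $M$, the posterior is proper, and $P[\eta_i\le\eta_j|\boldsymbol Y]=1/2$ whenever $i\ne j$ and $y_i=y_j$.*

*(b) The family is exceptional, and the prior is a multiple of $d\phi_1\cdots d\phi_k$.*

## 4 Approximate neutrality under local priors

An analyst may prefer a prior whose density is positive on the diagonal. The cost is measured by

$$\beta_n(x,w)=P[H_0|\tilde{\boldsymbol Y}]-1/2,$$

where $\tilde{\boldsymbol Y}$ is the tie with level $x$, allocation $w$, and size $n$. Limits are taken as $n\to\infty$ with $x$ and $w$ fixed. Set

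$$\epsilon=2w-1,\qquad\sigma^2=\Big(\frac1{n_1}+\frac1{n_2}\Big)V^{-1/3},\qquad\kappa=-\frac12\frac{d^2}{d\eta^2}V^{-2/3}.\tag{7}$$

The function $\kappa$ is the affine curvature of the graph of $\psi$. A dot denotes differentiation with respect to $\phi$.

**Theorem 4.** *Suppose the family is regular and the posterior is proper at every tie. Suppose the prior has a density $p$, with respect to $d\phi_1d\phi_2$, that is positive and infinitely differentiable near the diagonal. Let $I\subset M$ be a nonempty open interval.*

*(i) If $\beta_n(x,w)=o(n^{-1/2})$ for all $x\in I$ at two allocations, then near the corresponding part of the diagonal*

$$p\ \propto\ 1+c_2(m)\delta^2+c_3(m)\delta^3+O(\delta^4),\tag{8}$$

*for smooth functions $c_2$ and $c_3$.*

*(ii) If (8) holds, then for every $x\in I$ and every allocation,*

$$\beta_n(x,w)=\frac{\sigma^3R(\epsilon)}{\sqrt{2\pi}}+O(n^{-2}),\qquad R(\epsilon)=2c_3+\dot c_2\,\epsilon+\frac{\dot\kappa}{60}(9\epsilon-\epsilon^3),\tag{9}$$

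*with all functions evaluated at the parameter value whose mean is $x$. Moreover,*

$$\sup_{|\epsilon|<1}|R(\epsilon)|\ge|\dot\kappa|/240,\tag{10}$$

*with equality if and only if $c_3=0$ and $\dot c_2=-11\dot\kappa/80$ at that value.*

*(iii) If $\beta_n(x,w)=o(n^{-3/2})$ for all $x\in I$ at four allocations, the family is exceptional.*

For proportions, $\dot\kappa=2(1-2\theta)(2+V)/(27V)$, and for Poisson rates, $\dot\kappa=4/(27\theta)$. In these families, $p=1$ is the product of Kerman's priors. For that choice the supremum in (10) is $2|\dot\kappa|/15$, which is 32 times the lower bound. The bound is attained at every level by any prior, satisfying the theorem's assumptions, whose density near the diagonal is proportional to $1-(11/80)\kappa(m)\delta^2$.

As a check on (9), take Poisson data with $p=1$ and formally let $n_1\to\infty$. The leading term becomes $(8/405)(n_2x)^{-3/2}/\sqrt{2\pi}$. This agrees with Choi's (1994) expansion, $a-1/3+8/(405a)+\cdots$, for the median of a gamma distribution with shape $a$.

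## 5 Conclusions

Ties are perhaps the most evident candidates for neutral data, yet declaring them neutral across designs is a strong commitment. It excludes all proper priors and, in a regular family that is not exceptional, leaves only the non-local prior (4). Under that prior, both difficulties raised about the pooled tie are removed: its level does not affect $NDC_0$, and neutrality of fractional ties follows from that of observable ones. The freedom available in the Gaussian model is shared by only one other family.

Two questions are left open. One is whether finitely many allocations already force (4) in a non-exceptional family. The other is how the classification changes when there are nuisance parameters.

## Appendix

Write $\Gamma(\eta)=(\eta,\psi(\eta))$, and $[a,b]=a_1b_2-a_2b_1$ for vectors in the plane. For real $w\in(0,1)$, define

$$\Phi_w(\eta_1,\eta_2)=w\Gamma(\eta_1)+(1-w)\Gamma(\eta_2)=(u,v).$$

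At a tie with allocation $w$, the likelihood is $L=e^{n(xu-v)}$. It is bounded, since $v\ge\psi(u)$ and $x\in M$. It is also bounded away from zero on compact subsets of $\Theta^2$, so a prior whose posterior is proper at some tie is finite on such sets.

Say that $\Pi$ is *balanced at* $w$ if its restrictions to $H_0$ and $H_1$ have the same image under $\Phi_w$. In that case, every tie with allocation $w$ and a proper posterior is neutral. The first lemma is a converse.

**Lemma 1.** *Fix an allocation $w$, and let $E$ be a dense subset of a nonempty open subinterval of $M$. Suppose that for each $x\in E$ there is a size $N(x)$ such that the ties with level $x$, allocation $w$, and sizes $N(x),2N(x),\ldots$ are neutral. Then $\Pi$ is balanced at $w$.*

*Proof.* (LEMMA 1) Denote the two images by $\nu_0$ and $\nu_1$, and set $g_i(x,r)=\int e^{r(xu-v)}d\nu_i$. Choose $x_1<x_2$ in $E$ and put $N=N(x_1)N(x_2)$. For real $r\ge N$, boundedness of the likelihood shows that $g_i(x_1,r)$ and $g_i(x_2,r)$ are finite. For $x\in[x_1,x_2]$, the integrand is at most the sum of its values at $x_1$ and $x_2$. Hence $g_i(\cdot,r)$ is finite and continuous on that interval.

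For $x\in E$, the variable $W=e^{N(x)(xu-v)}$ is positive and bounded. It has the same moments under the finite measures $W\nu_0$ and $W\nu_1$, and so the same distribution. Integrating $W^{r/N(x)-1}$ gives $g_0(x,r)=g_1(x,r)$. By continuity, this holds for all $x\in[x_1,x_2]$ and $r\ge N$. The Laplace transforms of $\nu_0$ and $\nu_1$ are thus finite and equal on a nonempty open set, so $\nu_0=\nu_1$. □

Define the set of "chords" and the region above the graph by

$$C=\{(s,t)\in\Theta^2:s<t\}\quad\text{and}\quad K=\{(u,v):u\in\operatorname{int}\Theta,\ v>\psi(u)\}.$$

In a regular family, write $J(s,t)=\psi'(t)-\psi'(s)$ and $\omega=J\,ds\,dt$.

**Lemma 2.** *The map $\Phi_w$ is one-to-one from $C$ into $K$. Define $S_w=\Phi_{1-w}^{-1}\circ\Phi_w$ on those chords for which it exists.*

*(a) If $S_w(s,t)=(\bar s,\bar t)$, then*

$$w\{\Gamma(\bar t)-\Gamma(s)\}=(1-w)\{\Gamma(t)-\Gamma(\bar s)\}.\tag{11}$$

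*For a fixed chord, $\bar s$ is strictly decreasing in $w$ wherever it is defined.*

*(b) In a regular family, $\Phi_w$ is a diffeomorphism from $C$ onto $K$, and it maps $\omega$ to $du\,dv/\{w(1-w)\}$. Each $S_w$ is a diffeomorphism of $C$ that preserves $\omega$, and it is jointly smooth in $w$ and the chord. Also, $S_w^{-1}=S_{1-w}$, and $S_{1/2}$ is the identity.*

*Proof.* (LEMMA 2) Fix $u$, and write $s=u-(1-w)d$ and $t=u+wd$ for $d>0$. Then $v$ is a convex function of $d$ that starts at $\psi(u)$ and has derivative $w(1-w)\{\psi'(t)-\psi'(s)\}>0$. This proves the first assertion.

In a regular family, $v$ increases to infinity. This follows from convexity if $d$ is unbounded, and otherwise from the divergence of $\psi$ at a finite endpoint. The Jacobian of $\Phi_w$ is $w(1-w)J>0$. Statement (*b*) now follows from the implicit function theorem and the symmetry of $w(1-w)$.

Equation (11) rearranges $\Phi_w(s,t)=\Phi_{1-w}(\bar s,\bar t)$. Both $s$ and $\bar s$ are less than $u$, and both $t$ and $\bar t$ exceed it. Thus (11) says that the secants of $\psi$ over $[s,\bar t]$ and $[\bar s,t]$ have equal slopes, and that

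$$(1-w)/w=(\bar t-s)/(t-\bar s).$$

Secant slopes are strictly increasing in each endpoint. For two solutions, $\bar s_1\le\bar s_2$ therefore implies $\bar t_1\le\bar t_2$, and hence $w_1\ge w_2$. This proves (*a*). □

Given a prior $\Pi$, let $P$ be its restriction to $C$. Let $Q$ be the measure on $C$ obtained from its restriction to $H_1$ by exchanging the coordinates.

**Lemma 3.** *A prior is balanced at $w$ if and only if it has no mass on the diagonal, $S_w$ is defined $P$-almost everywhere, and $S_w$ maps $P$ to $Q$. A prior for which $Q\{s>c\}<\infty$ at every interior point $c$ of $\Theta$ cannot be balanced at two values of $w$.*

*Proof.* (LEMMA 3) The diagonal lies in $H_0$ and is mapped to the graph of $\psi$, whereas $H_1$ is mapped into $K$. Balance therefore excludes mass on the diagonal. Since $\Phi_w(t,s)=\Phi_{1-w}(s,t)$, the remaining condition is that the image of $P$ under $\Phi_w$ equal that of $Q$ under $\Phi_{1-w}$. Both maps are continuous and one-to-one on $C$, which gives the first assertion.

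Suppose balance holds at $w_1<w_2$, and let $\bar s_i$ be the first coordinate of $S_{w_i}$. By Lemma 2, $\bar s_1>\bar s_2$ holds $P$-almost everywhere. Yet $P\{\bar s_1>c\}$ and $P\{\bar s_2>c\}$ both equal the finite number $Q\{s>c\}$, so $P\{\bar s_2\le c<\bar s_1\}=0$. A union over rational $c$ gives $P=0$. Then $Q=0$ and $\Pi=0$, a contradiction. □

*Proof.* (THEOREM 1) A proper prior has a proper posterior at every tie. By Lemma 1, it is neutral at $w$ exactly when it is balanced at $w$. Both statements follow from Lemma 3, using Lemma 2(*b*) for statement (*i*). □

The next lemma is the main step. By a *conic* is meant the zero set of a nonzero polynomial of degree at most two.

**Lemma 4.** *Suppose the family is regular, and $P$ is a locally finite measure on $C$ that is preserved by $S_w$ for every rational $w\in(0,1)$. Then either $P$ is a multiple of $\omega$, or an arc of the graph of $\psi$ lies on a conic.*

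*Proof.* (LEMMA 4)

*Step 1: differential equations for $P$.* Let $g$ be smooth with compact support in $C$. As $w$ ranges over a compact subinterval of $(0,1)$, the functions $g\circ S_w$ are supported in a common compact set. Hence $\int g\circ S_w\,dP$ is smooth in $w$. It is constant on the rationals, so $P$ is preserved by every $S_w$.

Define the smooth vector field $X_w$ by $\partial_wS_w(\ell)=X_w(S_w\ell)$ for $\ell\in C$. Differentiating in $w$ and using invariance gives

$$\int X_wg\,dP=0.\tag{12}$$

The same holds for $\omega$. Regard $f=P/J$ as a distribution (generalized function) on $C$. The two identities say that $\operatorname{div}(fJX_w)=0$ and $\operatorname{div}(JX_w)=0$. By the product rule,

$$X_wf=0\quad\text{for every }w\in(0,1).\tag{13}$$

*Step 2: the field $X_{1/2}$.* Let

$$A(s,t)=\tfrac12(t-s)\{\psi(s)+\psi(t)\}-\int_s^t\psi(\eta)\,d\eta$$

be the area cut off by a chord, and put $D=\Gamma(t)-\Gamma(s)$. Then

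$$\partial_sA=\tfrac12[D,\Gamma'(s)]<0\quad\text{and}\quad\partial_tA=\tfrac12[D,\Gamma'(t)]>0.$$

Write $X_{1/2}=(a,b)$. Differentiating $\Phi_{1-w}(S_w\ell)=\Phi_w(\ell)$ at $w=1/2$ gives $a\Gamma'(s)+b\Gamma'(t)=-4D$. Therefore $X_{1/2}$ never vanishes, and $X_{1/2}A=-2[D,D]=0$. Its integral curves run along the level curves of $A$.

*Step 3: where $f$ is not locally constant.* Let $Z$ be the set of chords having no neighborhood on which $P$ is a constant multiple of $\omega$. If $Z$ is empty, then $P$ is a multiple of $\omega$, because $C$ is connected. Suppose that $Z$ is not empty. It has three properties.

First, $S_wZ=Z$, since $S_w$ is a diffeomorphism that preserves both $P$ and $\omega$.

Second, $Z$ contains an integral arc of $X_{1/2}$ around each of its points. Indeed, in local coordinates that make $X_{1/2}$ the first coordinate field, (13) says that $f$ depends only on the second coordinate.

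Third, every $X_w$ is parallel to $X_{1/2}$ at each point of $Z$. Otherwise the two fields would be linearly independent near that point. By (13), both partial derivatives of $f$ would vanish there, and $f$ would be locally constant.

For $\ell\in Z$, the path $w\mapsto S_w\ell$ stays in $Z$, by the first property. By the third property and Step 2, $A$ has zero derivative along it. Since $S_{1/2}\ell=\ell$,

$$A(S_w\ell)=A(\ell)\quad\text{for all }\ell\in Z\text{ and }w\in(0,1).\tag{14}$$

*Step 4: the conic.* Fix $(s_0,t_0)\in Z$. Since $\partial_tA>0$, the level set of $A$ through this chord contains at most one chord with any given first coordinate. For $s$ in a small open interval $I$ about $s_0$, that chord is $(s,\tau(s))$, where $\tau$ is smooth and $\tau'>0$. By the second property, these chords belong to $Z$.

The first coordinate of $S_w(s,\tau(s))$ is continuous in $(s,w)$. By Lemma 2(*a*), at $s=s_0$ it is above $s_0$ for $w=1/4$ and below $s_0$ for $w=3/4$. After shrinking $I$, the intermediate value theorem therefore provides, for any $s,r\in I$, a value of $w$ at which this coordinate is $r$. By (14), $S_w(s,\tau(s))=(r,\tau(r))$. Writing $\Delta=\Gamma\circ\tau$, equation (11) gives

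$$[\Delta(r)-\Gamma(s),\ \Delta(s)-\Gamma(r)]=0\quad\text{for all }s,r\in I.\tag{15}$$

Differentiate in both $s$ and $r$ to obtain

$$[\Delta'(s),\Delta'(r)]=[\Gamma'(s),\Gamma'(r)].$$

In particular, $\Delta'(r_1)$ and $\Delta'(r_2)$ are linearly independent when $r_1\ne r_2$. Using the identity at these two values of $r$, and solving for $\Delta'(s)$, gives $\Delta'(s)=B\Gamma'(s)$ for a constant matrix $B$. Thus $\Delta=B\Gamma+c$ for a constant vector $c$. The matrix $B$ is not a multiple of the identity, because $\Delta'(s)=\tau'(s)\Gamma'(\tau(s))$ is not parallel to $\Gamma'(s)$.

Now fix $r$. By (15), each point $z=\Gamma(s)$, $s\in I$, satisfies

$$[\Delta(r)-z,\ Bz+c-\Gamma(r)]=0.$$

The quadratic part of this polynomial is $-[z,Bz]$, which is not identically zero. □

**Lemma 5.** *If the family is regular and an arc of the graph of $\psi$ lies on a conic, then the family is exceptional.*

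*Proof.* (LEMMA 5) By analyticity, the whole graph satisfies the equation of the conic.

Suppose first that the equation contains $\psi^2$. Completing the square gives $\chi^2=q$, where $\chi-\psi$ is affine and $q$ is a polynomial of degree at most two. Then $\psi$ cannot diverge at a finite point, so $\Theta=\mathbb R$. The Laplace transform $e^\psi$ consequently extends to an entire function, and $\chi'$ extends to a meromorphic one. The identity $4q(\chi')^2=(q')^2$ persists in the complex plane. The square of a meromorphic function has no simple pole, so $q$ has no simple complex zero. Thus $q$ is the square of an affine function, and the analytic function $\chi$ is affine. This contradicts $\psi''>0$.

The equation is therefore $(a\eta+b)\psi=q(\eta)$, with $(a,b)\ne(0,0)$ and $q$ of degree at most two. If $a=0$, then $\psi$ is quadratic and the family is Gaussian. Otherwise $\psi$ is an affine function plus $\gamma/(\eta_0-\eta)$, with $\gamma\ne0$, and regularity makes $\Theta$ a half-line ending at $\eta_0$. A shift of the natural parameter and an affine transformation of the observations reduce $\psi$, up to an additive constant, to $-1/\eta$ on $\eta<0$. □

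*Proof.* (THEOREM 2) In a regular family, $\Pi^*$ has $P=Q=\omega$, so it is balanced at every $w$ by Lemmas 2 and 3. At a tie,

$$\int_{H_0}L\,d\Pi^*=\frac1{w(1-w)}\int_Ke^{n(xu-v)}du\,dv=\frac{n}{n_1n_2}\int_\Theta e^{n\{xu-\psi(u)\}}du.$$

This is finite, since the last exponent is strictly concave with an interior maximum. Hence $\Pi^*$ is tie-neutral.

For the necessity statements, assume only that $\Pi$ is balanced at every rational $w$ and is finite on compact subsets of $\Theta^2$. By Lemma 1, this covers every tie-neutral prior.

If the family is not regular, $\Theta$ contains an endpoint $b$. By negating the observations and exchanging the groups if necessary, take it to be the right endpoint. Then $Q\{s>c\}\le\Pi([c,b]^2)<\infty$ for each interior $c$, contrary to Lemma 3. This proves (*i*).

If the family is regular, Lemma 3 at $w=1/2$ gives $Q=P$ and no mass on the diagonal. At the other allocations it shows that $S_w$ preserves $P$. If the family is not exceptional, Lemmas 4 and 5 make $P$ a multiple of $\omega$. This proves (*ii*).

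For (*iii*), an affine change of $\phi$ does not affect the form (5). Take $\phi=\eta$ in the Gaussian family. Take $\phi=-\log(-\eta)$ in the Poisson-exponential family, so that $\Gamma=(-e^{-\phi},e^\phi)$. In both, $C$ is the half-plane $\delta>0$. Substitution in (11) verifies that $S_w(m,\delta)=(m+a_w(\delta),\delta)$, where, respectively,

$$a_w(\delta)=(1-2w)\delta\quad\text{and}\quad a_w(\delta)=\log\frac{w+(1-w)e^\delta}{1-w+we^\delta}.$$

Every prior of the form (5) is therefore balanced at every $w$.

Conversely, $X_{1/2}$ is $-2\delta\,\partial_m$ in the first family and $-4\tanh(\delta/2)\,\partial_m$ in the second. The coefficient is a nonvanishing function of $\delta$ alone, so (12) gives $\partial_mP=0$. Thus $P$ is invariant under translation of $m$, and is the product of $dm$ with a measure in $\delta$. Since $Q=P$ and the diagonal has no mass, (5) follows.

Finally, the likelihood of group $i$ is proportional to

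$$\exp\{-n_i(\phi_i-\hat\phi)^2/2\}\quad\text{or}\quad\exp\{-2n_i\sqrt x\cosh(\phi_i-\hat\phi)\},\tag{16}$$

where $\hat\phi$ corresponds to the mean $x$. Each is bounded and integrable in $\phi_i$, which gives the assertion about proper posteriors. □

*Proof.* (COROLLARY 1) The function $h(\eta)=e^{n_i\{y_i\eta-\psi(\eta)\}}$ is integrable and unimodal, and it vanishes at both ends of $\Theta$. Hence $h'=n_i(y_i-\theta)h$ is absolutely integrable with integral zero, and $E_\circ\theta_i=y_i$. Formula (6) follows from (4) and Theorem 2. The numerator and denominator of its last ratio are positive, and their difference is $y_2-y_1$. □

*Proof.* (THEOREM 3) Let $a<b$ be support points of a single observation. For integers $0\le j\le d$, the point $\{ja+(d-j)b\}/d$ lies in the support of the sample mean whenever the sample size is a multiple of $d$. As $a,b,j,d$ vary, these points are dense in the convex hull of the support, which contains $M$. If $w$ has denominator $q$, Lemma 1 applies to those points in $I$, with $N(x)=n_0qd$. So $\Pi$ is balanced at $w$, which proves the first assertion. The second follows from the necessity arguments in the proof of Theorem 2. □

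*Proof.* (COROLLARY 2) A product measure satisfies

$$\Pi(I\times I)\,\Pi(I'\times I')=\Pi(I\times I')\,\Pi(I'\times I).$$

For $\Pi^*$, and intervals of length $h\to0$ about two distinct points, the two sides have orders $h^6$ and $h^4$. So $\Pi^*$ is not a product, and a tie-neutral product prior requires an exceptional family. By the symmetry of (5), the prior can then be written $\pi\otimes\pi$. Invariance in $m$ gives $\pi(B+c)^2=\pi(B)^2$ on the $\phi$ scale, so $\pi$ is a multiple of $d\phi$. The converse is contained in Theorem 2(*iii*). This proves (*i*).

In (*ii*), sufficiency follows from the symmetry of (16). For necessity, let $\pi$ be the prior, and set

$$k_x(\eta)=\psi(\eta)-\psi(\hat\eta)-x(\eta-\hat\eta).$$

The moment argument of Lemma 1, applied to $e^{-k_x}$, shows that the restrictions of $\pi$ to $\{\eta\le\hat\eta\}$ and $\{\eta>\hat\eta\}$ have the same image under $k_x$. If $\pi$ had an atom at $a$, then for each $x$ with $\hat\eta\ne a$ it would have another atom, joined to $a$ by a secant of slope $x$. There would be uncountably many atoms, so $\pi$ has none.

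At a tie, under the posterior from $\pi\otimes\pi$, the signs of $\eta_i-\hat\eta$ are therefore independent and fair given $k_x(\eta_1)$ and $k_x(\eta_2)$. Those two values almost surely differ. The order of $\eta_1$ and $\eta_2$ is decided by the sign belonging to the larger value. Thus $\pi\otimes\pi$ is tie-neutral, and (*i*) applies. □

*Proof.* (COROLLARY 3) Statement (*b*) implies (*a*) by posterior independence, (16), and Corollary 2.

Assume (*a*). Fix the data of all groups except two, multiply $\Pi$ by their likelihood, and integrate out their parameters. The result is a tie-neutral prior for the remaining pair, so the family is regular.

Suppose it is not exceptional. The resulting prior for groups 1 and 2 is then always a multiple of $\Pi^*$. For compact $B,B'\subset\Theta^2$, the measures $\Pi^*(B')\Pi(B\times\cdot)$ and $\Pi^*(B)\Pi(B'\times\cdot)$ thus give the same finite integral to every likelihood of the other groups. By uniqueness of Laplace transforms they are equal, so $\Pi=\Pi^*\otimes\nu$ for some measure $\nu$. But then the prior obtained for groups 1 and 3 is a product, contrary to Corollary 2.

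The family is therefore exceptional. The same uniqueness argument, now applied to (5), shows that $\Pi$ is invariant under adding a common constant to any two of $\phi_1,\ldots,\phi_k$. For $k\ge3$, these shifts generate all translations of $\mathbb R^k$, which gives (*b*). □

*Proof.* (THEOREM 4) Parameterize $\Gamma$ by $\phi$. Then $[\dot\Gamma,\ddot\Gamma]=\dot\eta^3V=1$, so $\dddot\Gamma$ is parallel to $\dot\Gamma$. Since $\dot\eta=V^{-1/3}$, the first coordinate shows that $\dddot\Gamma=-\kappa\dot\Gamma$, with $\kappa$ as in (7).

Fix a level $x$, with corresponding parameter $\hat\phi$, and evaluate $V$, $\kappa$, and $\dot\kappa$ there. The function

$$\rho(h)=[\dot\Gamma(\hat\phi),\ \Gamma(\hat\phi+h)-\Gamma(\hat\phi)]$$

equals $V^{-1/3}k_x$, with $k_x$ as in the proof of Corollary 2. It satisfies $\rho(0)=\rho'(0)=0$, $\rho''(0)=1$, and $\rho'''(h)=-\kappa(\hat\phi+h)\rho'(h)$. Hence

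$$\rho(h)=h^2/2-\kappa h^4/24-\dot\kappa h^5/60+O(h^6).$$

The change of variable $\xi=\operatorname{sgn}(h)\sqrt{2\rho(h)}$ is increasing and analytic near zero, and inversion gives

$$h=\xi+\frac{\kappa\xi^3}{24}+\frac{\dot\kappa\xi^4}{60}+O(\xi^5),\qquad\frac{dh}{d\xi}=1+\frac{\kappa\xi^2}8+\frac{\dot\kappa\xi^3}{15}+O(\xi^4).\tag{17}$$

Apply it in both groups. Then $H_0$ becomes $\{\xi_1\le\xi_2\}$, and the likelihood is proportional to the density of independent variables $\xi_i\sim N(0,V^{-1/3}/n_i)$. Let $q$ be the prior density in these coordinates, scaled so that $q(0,0)=1$.

Outside any fixed neighborhood of the origin, $wk_x(\eta_1)+(1-w)k_x(\eta_2)$ is bounded away from zero. Since the posterior is proper at the smallest size, that region contributes exponentially little. So $q$ may be replaced by a smooth compactly supported function that agrees with it near the origin. With $T=\xi_2-\xi_1$, and up to an exponentially small error,

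$$2\beta_n=E[\operatorname{sgn}(T)\,q]\big/E[q].$$

Expand $q=1+q_1+q_2+q_3+O(\|\xi\|^4)$ in homogeneous polynomials. The even terms contribute nothing to the numerator, and $E[q]=1+O(n^{-1})$. Therefore

$$2\beta_n=E[\operatorname{sgn}(T)(q_1+q_3)]\{1+O(n^{-1})\}+O(n^{-2}).\tag{18}$$

Write $\xi_1=U-(1-w)T$ and $\xi_2=U+wT$. The variables $U$ and $T$ are independent and centered Gaussian, with variances $w(1-w)\sigma^2$ and $\sigma^2$. Putting $\alpha=\sqrt{2/\pi}$, one has $E|T|=\alpha\sigma$ and $E|T|^3=2\alpha\sigma^3$.

For (*i*), note that $q_1=a_1\xi_1+a_2\xi_2$, where $(a_1,a_2)$ is the gradient of $\log p$ at $(\hat\phi,\hat\phi)$. Its contribution to (18) is $\alpha\sigma\{wa_2-(1-w)a_1\}$. If this vanishes at two allocations, then $a_1=a_2=0$. The gradient of $p$ thus vanishes along the relevant segment of the diagonal, and Taylor expansion in $\delta$ gives (8).

For (*ii*), formulas (8) and (17) give $q_1=0$ and

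$$q_3=c_3T^3+\dot c_2\,(U+\epsilon T/2)\,T^2+\dot\kappa(\xi_1^3+\xi_2^3)/15.$$

The remaining moments are

$$E[\operatorname{sgn}(T)\xi_2^3]=\alpha\sigma^3w^2(3-w)\quad\text{and}\quad E[\operatorname{sgn}(T)\xi_1^3]=-\alpha\sigma^3(1-w)^2(2+w),$$

whose sum is $\alpha\sigma^3(9\epsilon-\epsilon^3)/4$. Substitution in (18) gives (9).

By Chebyshev's theorem, a polynomial of degree at most three with cubic coefficient $a$ has supremum norm at least $|a|/4$ on $[-1,1]$, with equality only for $a(\epsilon^3-3\epsilon/4)$. Taking $a=-\dot\kappa/60$ gives (10) and its case of equality.

For (*iii*), statements (*i*) and (*ii*) show that $R$ has four zeros at each $x\in I$, so $\dot\kappa=0$ throughout $I$. When $\kappa$ is constant, a solution of $\dddot\Gamma=-\kappa\dot\Gamma$ traces a parabola, an ellipse, or a hyperbola. Lemma 5 completes the proof. □
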